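# A Short Proof of the Leakage Bounds for Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Differential privacy limits the influence of each input bit on the output of a mechanism. Min-entropy leakage measures how much that output helps in guessing the entire input. For ε-differentially private channels with $n$-bit inputs and finite range, Barthe and Köpf bounded the leakage in terms of covering codes, and Alvim et al. showed that the optimal bound is $n\log_2\frac{2e^\epsilon}{e^\epsilon+1}$.

This article proves both bounds directly from the definitions. For the optimal bound, we overwrite the secret with coin flips, one bit at a time. Each step retains at least a fraction $(1+e^{-\epsilon})/2$ of the adversary's success probability, and after $n$ steps the adversary is guessing blindly. For the covering bound, we overwrite the secret with a random codeword. The proof needs no formula for the maximal leakage, no reduction to uniform inputs, no symmetrization, and no counting of Hamming spheres.

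## I. Introduction

A mechanism that computes on confidential data usually reveals something about that data, and there are two established ways of saying how much. Differential privacy [6] compares the mechanism's behavior on neighboring inputs. Min-entropy leakage [11] compares an adversary's chances of guessing the input before and after seeing the output.

Barthe and Köpf [3] showed that the first notion controls the second. Their main theorem [3, Theorem 4] concerns ε-differentially private channels with input domain $\{0,1\}^n$ and finite range. It states that, if $m$ Hamming balls of radius $d$ cover the domain, then the leakage is at most
$$\epsilon d\log_2 e+\log_2 m .$$
They also exhibited a channel that leaks $n\log_2\frac{2e^\epsilon}{e^\epsilon+1}$ bits, and asked whether this is the maximum. Alvim et al. [1], [2] proved that it is.

The earlier proofs we know have two stages. The first eliminates the input distribution, typically through the theorem that leakage is largest for uniform inputs, where it is given by the column maxima of the channel matrix [4], [9]. The second estimates the resulting quantity, by covering, by symmetrizing the matrix, by a weighted count of the inputs, or by analyzing posterior distributions.

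In this paper, we dispense with the first stage and reduce the second to a coin flip. We keep the secret and the adversary fixed, and change what is fed to the mechanism. Replacing one input bit by a fair coin has no effect half of the time. The other half of the time, it multiplies the adversary's success probability by at least $e^{-\epsilon}$. Once all bits are replaced, the output is independent of the secret. This already proves the optimal bound.

In summary, our contribution is a simpler proof of known results. For $n$-bit inputs and finite range, we (i) prove the covering bound for every code, together with the optimal bound, and (ii) show that the latter is attained and is never larger than the former. The argument for the optimal bound also applies to (iii) any finite alphabet and any measurable output space. No result from the literature is used in the proofs.

Section II recalls the definitions. Section III proves the bounds, their tightness, and the extension. Section IV compares the proof with earlier ones, and Section V concludes.

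## II. Preliminaries

We use the model of [3]. Throughout, $n\ge1$ and $\epsilon\ge0$. A *channel* $P_{Y|X}$ assigns to each input in $\{0,1\}^n$ a distribution on a finite set $\mathit{Range}(Y)$. We write $M(w)$ for the output of the channel when it is run on $w$ with fresh randomness, so that $Y=M(X)$.

### A. Min-entropy Leakage

For an input distribution $P_X$, let
$$H_\infty(X)=-\log_2\max_x P_X(x),\qquad H_\infty(X|Y)=-\log_2\sum_y P_Y(y)\max_x P[X=x\mid Y=y],$$
where $y$ ranges over the outputs of positive probability.

**Definition 1 (Maximal Leakage).** The *maximal leakage* of a channel is
$$ML(P_{Y|X})=\max_{P_X}\big(H_\infty(X)-H_\infty(X|Y)\big).$$

A *guessing strategy* is a function $g:\mathit{Range}(Y)\to\{0,1\}^n$. The sum defining $H_\infty(X|Y)$ is the success probability of the best strategy, which picks a most likely input for each output. Thus $ML(P_{Y|X})\le\log_2 c$ says precisely that
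$$P[g(Y)=X]\le c\,\max_x P_X(x)\qquad\text{for all }P_X\text{ and }g. \tag{1}$$

### B. Differential Privacy

Let $\Delta$ denote the Hamming distance.

**Definition 2 (Differential Privacy).** A channel is *ε-differentially private* if, for all inputs $w,w'$ and all sets $S$ of outputs,
$$P[M(w')\in S]\ge e^{-\epsilon\Delta(w,w')}\,P[M(w)\in S].$$

It is equivalent to require this only for $\Delta(w,w')=1$, since the general case follows by changing one bit at a time.

## III. Bounds on the Leakage of Differentially Private Mechanisms

In this section, we first prove the two upper bounds. We then show that the first one is attained, and extend it to other input and output domains.

### A. Upper Bounds

A *$d$-covering code of size $m$* is an $m$-element subset of $\{0,1\}^n$ that has an element within distance $d$ of every $x\in\{0,1\}^n$. Assertion 2) below is the theorem of Barthe and Köpf, and Assertion 1) is its optimal form.

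**Theorem 1.** *Let $P_{Y|X}$ be an ε-differentially private channel with input domain $\{0,1\}^n$ and finite range. Then*

1) $ML(P_{Y|X})\le n\log_2\dfrac{2e^\epsilon}{e^\epsilon+1}$*, and*

2) $ML(P_{Y|X})\le \epsilon d\log_2e+\log_2 m$ *whenever $\{0,1\}^n$ has a $d$-covering code of size $m$.*

*Proof:* We verify (1). Fix $P_X$ and $g$. For a random input $W$, which may depend on $X$, let
$$s(W)=P[g(M(W))=X]$$
be the probability of guessing $X$ when the mechanism is run on $W$. We have to bound $s(X)$. If $W$ is independent of $X$, then so is the guess $g(M(W))$, and hence
$$s(W)\le\max_xP_X(x). \tag{2}$$

For Assertion 1), let $W_i$ be $X$ with its first $i$ bits overwritten by independent fair coins. Condition on $X=x$ and on the first $i-1$ coins. This fixes $W_{i-1}$, and success means that the output lies in the fixed set $g^{-1}(x)$. With probability $1/2$ we have $W_i=W_{i-1}$. Otherwise the two inputs differ in one bit, and Definition 2 applies. Averaging yields
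$$s(W_i)\ge\frac{1+e^{-\epsilon}}{2}\,s(W_{i-1}). \tag{3}$$
Since $W_0=X$ and $W_n$ is independent of $X$, (2) and (3) give
$$\Big(\frac{1+e^{-\epsilon}}{2}\Big)^n s(X)\le s(W_n)\le\max_xP_X(x).$$

For Assertion 2), let $W$ be a uniformly random codeword, independent of $X$. Conditioned on $X=x$, it lies within distance $d$ of $x$ with probability at least $1/m$. Definition 2 with $S=g^{-1}(x)$, followed by (2), gives
$$\frac{e^{-\epsilon d}}{m}\,s(X)\le s(W)\le\max_xP_X(x).\qquad\blacksquare$$

Note that the bits of $X$ may be arbitrarily biased and correlated. The only independence used is that of the auxiliary coins, which is why no worst-case input distribution has to be identified.

### B. Tightness and the Impossibility of General Bounds

The extremal channel is randomized response [14], as in [3, Theorem 5].

**Theorem 2.** *The channel that flips each of its $n$ input bits independently with probability $\frac1{e^\epsilon+1}$ is ε-differentially private, and its maximal leakage is $n\log_2\frac{2e^\epsilon}{e^\epsilon+1}$.*

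*Proof:* The probability of an output is a product of $n$ factors. Changing one input bit multiplies one factor by $e^{\pm\epsilon}$ and leaves the others unchanged, which proves privacy.

For uniform $X$ we have $\max_xP_X(x)=2^{-n}$, while the strategy $g(y)=y$ succeeds with probability $\big(\frac{e^\epsilon}{e^\epsilon+1}\big)^n$. Hence (1) fails for every $c<\big(\frac{2e^\epsilon}{e^\epsilon+1}\big)^n$. Theorem 1.1 provides the matching upper bound. ∎

**Corollary 1.** *For every $d$-covering code of size $m$ in $\{0,1\}^n$,*
$$n\log_2\frac{2e^\epsilon}{e^\epsilon+1}\le\epsilon d\log_2e+\log_2m .$$

*Proof:* Apply Theorem 1.2 to the channel of Theorem 2. ∎

**Corollary 2.** *For $\epsilon>0$, the leakage of ε-differentially private channels has no upper bound that is independent of $n$.*

*Proof:* We have $\frac{2e^\epsilon}{e^\epsilon+1}>1$, so the leakage in Theorem 2 tends to infinity with $n$. ∎

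### C. Larger Alphabets and Arbitrary Range

The proof of Theorem 1 never refers to an individual output, so it applies to continuous mechanisms such as the Laplacian mechanism [6]. It also yields the bound of Alvim et al. [1, Theorem 1] for records with more than two values.

**Theorem 3.** *Let $V$ be an alphabet of finite size $v\ge2$. Let $M$ map inputs in $V^n$ to random elements of a measurable space, and assume that $P[M(w')\in S]\ge e^{-\epsilon}P[M(w)\in S]$ for all measurable $S$ and all $w,w'$ that differ in one position. Then, for every distribution $P_X$ on $V^n$ and every measurable guessing strategy $g$,*
$$P[g(M(X))=X]\le\Big(\frac{ve^\epsilon}{e^\epsilon+v-1}\Big)^n\max_xP_X(x).$$

*Proof:* Repeat the proof of Theorem 1.1, overwriting with independent uniform elements of $V$. Now $W_i=W_{i-1}$ has conditional probability $1/v$, so the factor in (3) becomes $(1+(v-1)e^{-\epsilon})/v$. ∎

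## IV. Related Work

We first discuss earlier proofs of the bounds, and then the origins of the technique.

Barthe and Köpf [3] start from the formula
$$ML(P_{Y|X})=\log_2\sum_y\max_xP[M(x)=y] \tag{4}$$
of [4], [9], which requires a proof of its own. They split each maximum over the balls of a covering and compare each ball with its center. Our proof of Theorem 1.2 is their covering idea in probabilistic form, and what it saves is (4). Our proof of Theorem 1.1 reaches a stronger bound with no covering at all. Their paper also proves a decidability result for rational bounds on channels with a given output size, which we do not revisit.

Alvim et al. [1], [2] proved the optimal bound. The proof in [2] reduces to uniform inputs and transforms the channel matrix twice: first to move the column maxima onto the diagonal, and then to equalize them using the symmetries of the Hamming graph. It ends by counting the inputs at each distance and evaluating a binomial sum.

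The shortest earlier route we know avoids these transformations. It is a weighted-sum argument of the kind used by ElSalamouny et al. [7] to bound the leakage for a polytope of priors. For uniform inputs, it compares every entry of a column with the largest one, which gives
$$\sum_xP[M(x)=y]\ge\sum_{k=0}^n\binom nk e^{-\epsilon k}\,\max_xP[M(x)=y].$$
One then evaluates the binomial sum, sums over $y$, and applies (4). This uses three ingredients: formula (4), privacy at every distance, and the count of inputs at each distance. The proof of Theorem 1.1 uses none of them. A reader who takes (4) for granted will find the two arguments similar in length, and the advantage of ours is that it needs no such preliminary result.

Steinke et al. [12, Proposition 5.1] also proceed one bit at a time. For uniform inputs, they use Bayes' rule to bound the posterior probability of each bit, given the output and the preceding bits, by $e^\epsilon/(e^\epsilon+1)$. Combined with the optimality of uniform inputs, this implies Theorem 1.1. That additional step is needed because the posterior bound fails for general input distributions. Inequality (3) holds for all of them and involves no posteriors.

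The tools we use are standard. Replacing one component at a time is the hybrid argument of cryptography [8]. Comparing a private mechanism with a run on independent data underlies the max-information bounds of Dwork et al. [5] and a lower-bound proof of Steinke and Ullman [13, Appendix A]. Liu et al. [10, Lemma 3 and Remark 2] compare an output distribution with a mixture over representative datasets, weighted by exponentials of distances, which is close to our use of a random codeword. We have not found the derivation of the optimal bound through (3) in the literature, and it is this derivation that we put forward as our contribution.

## V. Conclusion

We gave a self-contained proof of the covering bound and the optimal bound for the leakage of ε-differentially private channels on $n$-bit inputs. Both follow from running the mechanism on an input that is independent of the secret. The proof also explains the optimal constant: $\frac{2e^\epsilon}{e^\epsilon+1}$ is the largest factor by which an adversary's success probability can drop when one input bit is replaced by a coin flip.

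## References

[1] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano, and C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. arXiv:1103.5188, 2011.

[2] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, and C. Palamidessi. On the relation between differential privacy and quantitative information flow. In *Proc. ICALP*, 2011. arXiv:1109.6761.

[3] G. Barthe and B. Köpf. Information-theoretic bounds for differentially private mechanisms. In *Proc. IEEE CSF*, 2011.

[4] C. Braun, K. Chatzikokolakis, and C. Palamidessi. Quantitative notions of leakage for one-try attacks. *Electr. Notes Theor. Comput. Sci.*, 249:75–91, 2009.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Proc. NIPS*, 2015.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Proc. TCC*, pages 265–284, 2006.

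[7] E. ElSalamouny, K. Chatzikokolakis, and C. Palamidessi. A differentially private mechanism of optimal utility for a region of priors. In *Proc. POST*, 2013.

[8] S. Goldwasser and S. Micali. Probabilistic encryption. *J. Comput. Syst. Sci.*, 28(2):270–299, 1984.

[9] B. Köpf and G. Smith. Vulnerability bounds and leakage resilience of blinded cryptography under timing attacks. In *Proc. IEEE CSF*, pages 44–56, 2010.

[10] Y. Liu, C. H. M. Shiu, L. Wang, and D. Gündüz. On the generalization error of differentially private algorithms via typicality. arXiv:2601.08386, 2026.

[11] G. Smith. On the foundations of quantitative information flow. In *Proc. FoSSaCS*, pages 288–302, 2009.

[12] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. arXiv:2305.08846, 2023.

[13] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

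[14] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60(309):63–69, 1965.
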